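# A πe/2 Law for Iterate-Averaging Sign Algorithms With Long Gaussian Regressors and Applications to Blind Multiuser Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work determines how much accuracy the iterate-averaging sign-error algorithm loses against least squares when its step sizes are chosen as well as possible. The data are independent and identically distributed, the regressors are Gaussian with bounded eigenvalue spread, the noise is independent of them, and the filter length $d$ is large. For a constant step size of order $1/d$, we compute the error of the averaged estimate over all windows much longer than $d$. One step size, depending only on the input and noise powers, keeps the limiting excess mean square error within a factor $\pi e/2\approx4.27$ of least squares for every noise law of finite nonzero power. For noise with bounded hazard rate and small step sizes, a converse shows that no deterministic step-size sequence improves on constant steps as $d\to\infty$, and that $\pi e/2$ cannot be lowered. We then treat blind multiuser detection with binary users, bounded eigenvalue spread, no dominant residual interferer, and window widths between $d$ and $d^2$. If the optimal signal-to-interference ratio exceeds 0 dB, the best constant step size in the large-system limit holds the unaveraged detector at exactly 0 dB.**

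***Index Terms*—Adaptive filtering, asymptotic efficiency, blind multiuser detection, iterate average, sign algorithm, stochastic resonance.**

## I. INTRODUCTION

Motivated by the study of iterate-averaging sign algorithms by Yin, Krishnamurthy, and Ion [18], this work asks what the sign operator costs once the step sizes are optimized. Suppose that $y_n=\theta_*'\varphi_n+\nu_n$, where the regressor $\varphi_n\in\mathbb R^d$ has covariance $R$ and the noise $\nu_n$ has power $\sigma^2$. The averaged sign-error algorithm is

$$\theta_{n+1}=\theta_n+a_n\varphi_n\operatorname{sgn}(y_n-\theta_n'\varphi_n),\qquad \bar\theta_n=\sum_{k=1}^n w_k\theta_k .\tag{1}$$

Following Polyak and Ruppert [16], [17], the authors of [18] take $w_k=1/n$ and let $a_n$ decrease slowly. They obtain the smallest asymptotic covariance available from any matrix gain of order $1/n$. For independent noise with density $f$, this covariance is $R^{-1}/(4f(0)^2)$, against $\sigma^2R^{-1}$ for least squares. For Gaussian noise the ratio is $\pi/2$, which is the factor reported for blind multiuser detection in [18, Table I].

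In blind detection, however, $\nu_n$ is the output of the optimal linear detector. It consists mainly of the desired user's binary symbol, so $f(0)$ is tiny. At an output signal-to-interference ratio (SIR) of 20 dB, the ratio above exceeds $10^{41}$. Is such a loss caused by the sign operator, or only by the choice of step sizes?

We answer this for independent and identically distributed (i.i.d.) data, with Gaussian regressors of bounded eigenvalue spread and independent noise. The answer is expressed through

$$\kappa(t)=\sqrt{\frac2\pi}\,\frac1t\,\mathbf E\exp\Big(-\frac{\nu_1^2}{2t^2}\Big),\qquad \bar\kappa=\sup_{t>0}\kappa(t).\tag{2}$$

1. With $a_n=\mu/\operatorname{tr}R$, the asymptotic covariance is $(\kappa(\tau)^{-2}+o(1))R^{-1}$ as $d\to\infty$, where $2\tau^2\kappa(\tau)=\mu$. The noise needs no density, symmetry, or moments.
2. The choice $\mu=\sigma\sqrt{8/(\pi e)}$ gives $\kappa(\tau)^{-2}\le(\pi e/2)\sigma^2$ for every noise law of power $\sigma^2>0$.
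3. For noise with bounded hazard rate, the best constant over all deterministic sequences of small steps tends to $\bar\kappa^{-2}$. Its supremum over such laws of power $\sigma^2$ is $(\pi e/2)\sigma^2$.

Thus $2/(\pi e)$ is a sharp efficiency bound in the sense of Hodges and Lehmann [10]. We also prove the corresponding mean square formula for direct sequence/code-division multiple-access (DS/CDMA) signals with binary interferers, under the restrictions stated in Section IV.

The mechanism is that the fluctuations of $\theta_n$ dither the sign, and averaging then removes them. The benefit of an *external* dither is well known. It was used in sign-algorithm echo cancellers [11]. Kay [13] showed that Gaussian noise can improve a sign detector in bimodal noise, by essentially the one-variable maximization that appears in Section IV; see also [5]. The equation for $\tau$ is the familiar steady-state energy relation for an unaveraged long filter, usually derived under a Gaussian approximation [1].

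The closest rigorous work on (1) known to us is that of Pesme and Flammarion [15]. They found the mean field in terms of (2) and treated steps of order $n^{-1/2}$. Their leading variance term has order $d/(n\kappa(0+)^2)$, and so carries the loss described above. Constant-step averaging for smooth losses is studied in [7], [14]. High-dimensional limits of stochastic gradient descent are obtained in [6], [8] on horizons proportional to $d$, with an extension to order $d\log d$ in [6]. An asymptotic covariance requires an infinite horizon. To our knowledge, the explicit covariance, the constant $\pi e/2$, and the converse over step-size sequences are new.

Section II treats constant step sizes, Section III gives the converse, and Section IV studies blind multiuser detection. Section V contains further remarks, and the longer proofs are in the Appendix. We write $z'$ for the transpose, $|\cdot|$ for the Euclidean or operator norm, and $\|X\|_p=(\mathbf E|X|^p)^{1/p}$. The symbol $\mathbf E_n$ denotes expectation given everything before the $n$th observation. The standard normal density, in any dimension, is $\phi$, and $\Phi$ is the scalar distribution function. Positive constants $c,C,d_0$ depend only on the number $M$ in the conditions below and may change from line to line. The constant $C_p$ may also depend on $p$.

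## II. ITERATE AVERAGING WITH A CONSTANT STEP SIZE

### A. Conditions and Mean Field

We use the following condition on the signals.

**(A)** The pairs $(\varphi_n,\nu_n)$ are i.i.d., $\varphi_n\sim N(0,R)$ with $R>0$, and $\nu_n$ is independent of $\varphi_n$ and not almost surely zero. The initial value $\theta_1\ne\theta_*$ is deterministic.

Put $x_n=R^{1/2}(\theta_n-\theta_*)$, $\bar x_n=\sum_kw_kx_k$, and $z_n=R^{-1/2}\varphi_n$. Then $\mathbf E|\bar x_n|^2$ is the excess mean square error of $\bar\theta_n$, and

$$x_{n+1}=x_n+a_nRv_n,\qquad v_n=z_n\operatorname{sgn}(\nu_n-x_n'z_n).\tag{3}$$

Let $H(t)=\frac12[\mathbf P(\nu_1>t)+\mathbf P(-\nu_1>t)]$ be the tail of the symmetrized noise.

*Lemma 2.1:* Under (A), given $x_n=x\neq0$, the vector $v_n$ has density $2\phi(v)H(x'v)$. Moreover,

$$\mathbf E_nv_n=-\kappa(|x|)x,\qquad \mathbf E_nv_nv_n'=I.\tag{4}$$

*Proof:* The value $v$ arises from $z_n=v$ when $\nu_n>x'v$, and from $z_n=-v$ when $-\nu_n>x'v$. This gives the density. The component orthogonal to $x$ is centered, and $\mathbf E[Z\operatorname{sgn}(\nu_1-tZ)]=-2\mathbf E\phi(\nu_1/t)=-t\kappa(t)$ for an independent standard normal $Z$. Finally, $v_nv_n'=z_nz_n'$. □

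In particular, $x_n\ne0$ for all $n$ almost surely. The function $\psi(t)=t\kappa(t)$ is continuous, increasing, and bounded by 1. Hence for each $\mu>0$ there is a unique $\tau>0$ with

$$2\tau^2\kappa(\tau)=\mu.\tag{5}$$

### B. Asymptotic Efficiency

A *window of width* $m$ is a set of deterministic weights satisfying

$$0\le w_1\le\dots\le w_n\le 2/m,\qquad \sum_kw_k=1,\qquad\sum_kw_k^2=1/m.$$

This covers the full average, for which $m=n$, and the average of the last $m$ iterates. It also covers forgetting weights $w_k\propto(1-\rho)^{n-k}$, for which $m\to(2-\rho)/\rho$.

**(B)** The step size is $a_n=\mu/\operatorname{tr}R$, and for some $M\geq1$,

$$\frac1M\le\mu\le M,\qquad \frac{\lambda_{\max}(R)}{\lambda_{\min}(R)}\le M,\qquad |x_1|\le M,\qquad \mathbf P\Big(\frac1M\le|\nu_1|\le M\Big)\ge\frac1M .$$

Every noise law allowed by (A) satisfies the last inequality for some $M$.

*Theorem 2.2:* Assume (A), (B), and $d\ge d_0$.

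i) For every $n$ and every window of width $m\ge d$,

$$\Big|\frac md\,\mathbf E|\bar x_n|^2-\frac1{\kappa(\tau)^2}\Big|\le C\Big(\sqrt{\frac dm}+\frac{\log d}{\sqrt d}\Big).\tag{6}$$

ii) For fixed $d$ and $w_k=1/n$, the sequence $\sqrt n(\bar\theta_n-\theta_*)$ converges in distribution to $N(0,S_\mu)$, where

$$\big|R^{1/2}S_\mu R^{1/2}-\kappa(\tau)^{-2}I\big|\le C\frac{\log d}{\sqrt d}.\tag{7}$$

*Remark 2.3:* The number $\kappa(\tau)/2$ is the density at zero of $\nu_1+\tau Z$. Thus (7) is the classical covariance for noise that has been smoothed by a Gaussian dither of variance $\tau^2$. The proof shows that $\tau^2$ is the limiting excess mean square error of the unaveraged filter.

*Theorem 2.4:* Assume (A), with a fixed noise law satisfying $\mathbf E\nu_1^2\le\sigma^2$. Let $d\to\infty$ with the eigenvalue spread of $R$ and $|x_1|$ bounded, and let $m/d\to\infty$. If $a_n=\sigma\sqrt{8/(\pi e)}/\operatorname{tr}R$, then

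$$\lim\frac md\,\mathbf E|\bar x_n|^2=\frac1{\kappa(\tau)^2}\le\frac{\pi e}2\,\sigma^2.\tag{8}$$

Equality holds if and only if $|\nu_1|=\sigma$ almost surely.

*Proof:* The limit follows from (6). Jensen's inequality gives $\kappa(\sigma)\ge\sigma^{-1}\sqrt{2/(\pi e)}$, with equality exactly when $\nu_1^2=\sigma^2$ almost surely. Hence $2\sigma^2\kappa(\sigma)\ge\mu$. Since $t^2\kappa(t)$ is strictly increasing, $\tau\le\sigma$, with the same case of equality. By (5), $\kappa(\tau)=\mu/(2\tau^2)\ge\mu/(2\sigma^2)$, which is (8). □

## III. OPTIMAL STEP-SIZE SEQUENCES

### A. A Lower Bound in Every Dimension

To compare all step-size sequences, we assume that the symmetrized noise has bounded hazard rate.

**(C)** There is an $s>0$ such that $H(t-u)\le e^{u/s}H(t)$ for all $t\in\mathbb R$ and $u\ge0$.

This holds for the Laplace, logistic, and Student laws. It also holds for $X+sW$, where $X$ is arbitrary and $W$ is independent with density $\frac12e^{-|t|}$. Under (C), the symmetrized noise has density at most $1/s$, so $\bar\kappa\le2/s$.

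Let $x_{n,i}$ be the coordinates of $x_n$ in an orthonormal eigenbasis of $R$.

*Theorem 3.1:* Assume (A) and (C), and let $\delta\le s$ and $2\delta\bar\kappa<1$. Let the steps be deterministic with $0<a_k\lambda_{\max}(R)\le\delta$. Then for all $d,n,i$ and all deterministic weights $w_k\ge0$ with sum 1,

$$\mathbf E\bar x_{n,i}^2\ge\Big(\frac1{x_{1,i}^2}+\frac{n\bar\kappa^2}{1-2\delta\bar\kappa}\Big)^{-1}.\tag{9}$$

The right side is read as zero if $x_{1,i}=0$.

*Remark 3.2:* The steps and weights may be tuned to the horizon, the noise law, and even $\theta_*$. The cap $\delta$ does not depend on $d$, whereas the steps of Section II have $a_k\lambda_{\max}(R)=O(1/d)$.

### B. The Best Attainable Constant

Fix any sequence $\delta_d\to0$ with $d\delta_d\to\infty$, and define

$$\mathcal E_d=\inf_{\{a_k\}}\ \liminf_{n\to\infty}\ \inf_{\text{windows}}\ \frac nd\,\mathbf E|\bar x_n|^2 .$$

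The first infimum is over positive deterministic sequences with $\limsup_ka_k\lambda_{\max}(R)<\delta_d$. This class contains every vanishing sequence.

*Theorem 3.3:* Assume (A) and (C) with a fixed noise law, and let the eigenvalue spread of $R$ and $|x_1|$ be bounded. Then

$$\lim_{d\to\infty}\mathcal E_d=\bar\kappa^{-2},$$

and constant steps with full averaging approach this value. The supremum of $\bar\kappa^{-2}/\mathbf E\nu_1^2$ over laws of finite power satisfying (C) is $\pi e/2$.

*Proof:* Take $d$ large and an admissible sequence. Choose $k_0\ge2$ such that $a_k\lambda_{\max}(R)\le\delta_d$ for $k\ge k_0$. Every window has $w_k\le1/(n-k+1)$. Hence the terms with $k<k_0$ have total weight and $L^2$ norm $O(1/n)$, uniformly over windows. All coordinates of $x_{k_0}$ are almost surely nonzero. Applying (9) conditionally on $x_{k_0}$ and using monotone convergence gives

$$\mathcal E_d\ge(1-2\delta_d\bar\kappa)\bar\kappa^{-2}.$$

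Conversely, fix $t>0$ and put $\mu=2t^2\kappa(t)$. The corresponding constant step is admissible for large $d$. By (6), $\limsup_d\mathcal E_d\le\kappa(t)^{-2}$. Now optimize over $t$.

The proof of Theorem 2.4 shows that the supremum is at most $\pi e/2$. For the reverse inequality, take $\nu_1=b+sW$ with $b$ an independent random sign. Its power is $1+2s^2$, and its density on $[-\frac12,\frac12]$ is at most $e^{-1/(2s)}/(2s)$. Since $t^{-1}e^{-\nu^2/(2t^2)}\le e^{-1/2}/|\nu|$,

$$\bar\kappa\le\sqrt{\frac2{\pi e}}\;\mathbf E\big[|\nu_1|^{-1};\,|\nu_1|\ge\tfrac12\big]+\frac1se^{-1/(2s)}\longrightarrow\sqrt{\frac2{\pi e}}\qquad(s\to0).\quad\square$$

*Remark 3.4:* Suppose in addition that the noise has a bounded continuous density $f$. Then $\kappa(t)=2\mathbf Ef(tZ)$. The classical constant $1/(4f(0)^2)$ is therefore optimal in the sense of Theorem 3.3 exactly when no Gaussian smoothing raises the density at zero.

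## IV. CASE STUDY: BLIND MULTIUSER DETECTION IN DS/CDMA SYSTEMS

### A. Signal Model and Algorithm

A synchronous system with processing gain $N=d+1$ and unit-norm signatures $\mathbf s_k$ produces

$$\mathbf r_n=Ab_1(n)\mathbf s_1+\sum_{k=2}^KA_kb_k(n)\mathbf s_k+\varpi_n.\tag{10}$$

The bits $b_k(n)$ are equiprobable signs, $\varpi_n\sim N(0,\Sigma_0)$, and all these variables are independent. Put $Q=\Sigma_0+\sum_{k\ge2}A_k^2\mathbf s_k\mathbf s_k'$. A detector $\mathbf c$ with $\mathbf c'\mathbf s_1=1$ has $\mathrm{SIR}(\mathbf c)=A^2/(\mathbf c'Q\mathbf c)$. The optimal detector, its residual power, and its SIR are

$$\mathbf c_*=\sigma_*^2Q^{-1}\mathbf s_1,\qquad\sigma_*^2=\frac1{\mathbf s_1'Q^{-1}\mathbf s_1},\qquad\Gamma=\frac{A^2}{\sigma_*^2}.$$

In the canonical coordinates of [12], the blind sign-error algorithm of [18] is

$$\mathbf c_{n+1}=\mathbf c_n-a_n\operatorname{sgn}(\mathbf c_n'\mathbf r_n)(I-\mathbf s_1\mathbf s_1')\mathbf r_n,\qquad \mathbf c_1=\mathbf s_1,\qquad\bar{\mathbf c}_n=\sum_kw_k\mathbf c_k.\tag{11}$$

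Let the columns of $U$ be an orthonormal basis of $\mathbf s_1^\perp$. Writing $\mathbf c=\mathbf s_1-U\theta$ turns (11) into (1), with

$$y_n=\mathbf s_1'\mathbf r_n,\qquad\varphi_n=U'\mathbf r_n,\qquad R=U'QU,\qquad\nu_n=\mathbf c_*'\mathbf r_n.$$

With binary interferers, $\varphi_n$ is in general neither Gaussian nor independent of $\nu_n$. We replace (A) and (B) by the following condition.

**(D)** $\Sigma_0\ge I/M$, $\;Q\le MI$, $\;1/M\le A\le M$, and $\sum_{k\ge2}(A_k\mathbf c_*'\mathbf s_k)^4\le M/N$.

The last inequality says that no interferer dominates the output of the optimal detector. Suppose that the other bounds hold and that $\mathbf s_1$ is drawn uniformly from $\{\pm N^{-1/2}\}^N$. Then $\mathbf E(\mathbf s_1'Q^{-1}\mathbf s_k)^4\le3M^4/N^2$ and $\sum_{k\geq2}A_k^4\le M^2N$, so the sum in (D) has mean at most $C/N$. After enlarging $M$, the inequality therefore holds with probability as close to 1 as desired. Below, the signatures are fixed.

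### B. Performance of the Averaged Detector

For $\mu>0$, let $\gamma\in(0,\Gamma)$ be the unique solution of

$$\mu=A\sqrt{\frac{8\gamma}\pi}\,e^{-\gamma/2}\Big(\frac1\gamma-\frac1\Gamma\Big).\tag{12}$$

*Theorem 4.1:* Assume (D), $d\ge d_0$, and $a_n=\mu/\operatorname{tr}R$ with $1/M\le\mu\le M$. Then

$$\Big\|\frac1{\mathrm{SIR}(\mathbf c_n)}-\frac1\gamma\Big\|_2\le C(e^{-cn/d}+d^{-1/2}).$$

For every window with $d\le m\le d^2$,

$$\mathbf E\frac1{\mathrm{SIR}(\bar{\mathbf c}_n)}=\frac1\Gamma+\frac dm\Big(\frac{\pi e^\gamma}{2\gamma}+\epsilon\Big),\qquad|\epsilon|\le C\Big(\sqrt{\frac dm}+\frac{\sqrt m}d\Big).\tag{13}$$

*Remark 4.2:* The error $\epsilon$ vanishes when $d\ll m\ll d^2$, and $e^\gamma/\gamma$ is smallest at $\gamma=1$. If $\Gamma\le1$, decreasing $\mu$ always improves the leading term. If $\Gamma>1$, the best choice is

$$\mu=A\sqrt{\frac8{\pi e}}\Big(1-\frac1\Gamma\Big),$$

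and the coefficient of $d/m$ is then $\pi e/2$, whatever the value of $\Gamma$. The unaveraged detector runs at 0 dB.

When $K=1$, all interference is Gaussian, with covariance $\Sigma_0$. If also $\mathbf c_*\ne\mathbf s_1$, then (A) holds with $\nu_1$ distributed as $Ab_1+\sigma_*Z$. Theorem 2.2 then covers arbitrarily long windows, and $\bar\kappa^{-2}=(\pi e/2)A^2$ for $\Gamma\ge1$. Gaussian tails violate (C), but the converse persists over very long horizons.

*Theorem 4.3:* Assume (D), $K=1$, and $\mathbf c_*\ne\mathbf s_1$. Let $n\ge2$ and $\tilde\kappa=\bar\kappa+n^{-5}$. For deterministic steps with $0<a_k\lambda_{\max}(R)\le\delta\le c/\sqrt{\log n}$ and deterministic weights $w_k\geq0$ with sum 1,

$$\|\bar x_{n,i}\|_2\ge\Big(\frac1{x_{1,i}^2}+\frac{n\tilde\kappa^2}{1-2\delta\tilde\kappa}\Big)^{-1/2}-\frac2n .$$

For steps of order $1/d$, this allows $\log n$ to be of order $d^2$.

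### C. Numerical Values

For Gaussian interference, least squares has covariance $(A^2+\sigma_*^2)R^{-1}$. Relative to it, the classical covariance is larger by the factor $\frac\pi2e^\Gamma/(1+\Gamma)$. For $\Gamma\ge1$, the infimum of the large-$d$ factor over constant steps is $\frac{\pi e}2\Gamma/(1+\Gamma)$. Table I evaluates these two formulas.

**TABLE I. Excess mean square error relative to least squares**

| Optimal SIR | Vanishing steps | Optimized constant step |
|---|---|---|
| 0 dB | 2.13 | 2.13 |
| 5 dB | 8.9 | 3.24 |
| 10 dB | $3.1\times10^3$ | 3.88 |
| 20 dB | $4.2\times10^{41}$ | 4.23 |

The factor $\pi/2$ in [18, Table I] rests on treating $\nu_n$ as Gaussian. It is recovered as $\Gamma\to0$.

## V. FURTHER REMARKS

For long filters with Gaussian inputs, the unbounded worst-case loss of the averaged sign-error algorithm comes from letting the step size vanish. The loss that remains after optimization is $\pi e/2$. This constant concerns algorithm (1) itself, without external dither.

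We have not made $d_0$ explicit. Bounded eigenvalue spread excludes severe near–far conditions. It also excludes the coordinates of [18] that eliminate one component of $\mathbf c$, which is why we use the canonical form (11). With binary interferers, optimality is proved only among constant steps of order $1/d$, and only for $d\ll m\ll d^2$. Correlated data and data-dependent step sizes remain to be studied.

## APPENDIX

Except in Parts D and F, we assume $d\ge d_0$.

### A. A Linearization Lemma

The following setting serves both Theorem 2.2 and Theorem 4.1. Let $(z_n,\nu_n)$ be i.i.d. with $\mathbf Ez_nz_n'=I$, allowing dependence between $z_n$ and $\nu_n$. Let $x_{n+1}=x_n+Gv_n$, with $v_n$ as in (3) and $|x_1|\le C$. Suppose that the argument of the sign is almost surely nonzero. The matrix $G$ is symmetric with eigenvalues in $[c/d,C/d]$, and $\operatorname{tr}G=2\kappa_0\tau^2$ with $\kappa_0,\tau\in[c,C]$. Define

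$$h(x)=-\mathbf E[z_1\operatorname{sgn}(\nu_1-x'z_1)],\qquad\xi_n=v_n+h(x_n),\qquad\mathcal S=\{x:\tau/2\le|x|\le2\tau\}.$$

Then $|h|\le1$. Since the sign is nondecreasing, $h$ is monotone: $(h(x)-h(u))'(x-u)\ge0$. The $\xi_n$ are martingale differences with $\mathbf E_n\xi_n\xi_n'=I-h(x_n)h(x_n)'$.

Call a random vector $u$ *diffuse* if, for all $a\in\mathbb R^d$ and $p\ge2$,

$$\|a'u\|_p\le C_p|a|d^{-1/2},\qquad\big\||u|-\tau\big\|_p\le C_pd^{-1/2}.$$

We need three properties.

**(P1)** $\mathbf Ee^{a'z_1}\le e^{|a|^2/2}$ for all $a$.

**(P2)** $x'h(x)\ge c|x|-C$. For each $D$ there is a $c_D>0$, depending only on $D$ and $M$, such that $(h(x)-h(u))'(x-u)\ge c_D|x-u|^2$ whenever $|x|\le D$ and $u\in\mathcal S$.

**(P3)** If $u$ is diffuse, then $\|h(u)-\kappa_0u\|_p\le C_pd^{-1/2}$ for all $p\geq2$.

Put $T=I-\kappa_0G$, so that $0<T\le(1-c/d)I$, and put

$$\Pi=\sum_{j\ge0}G^2T^{2j}=G(2\kappa_0I-\kappa_0^2G)^{-1}.$$

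Take $u_1\sim N(0,\Pi)$, independent of the data, and set $u_{n+1}=Tu_n+G\xi_n$. This linear recursion is driven by the algorithm's own noise.

*Lemma A.1:* Under (P1)–(P3), $u_n$ is diffuse uniformly in $n$, and

$$\|x_n-u_n\|_p+\big\||x_n|-\tau\big\|_p\le C_p(e^{-cn/d}+d^{-1/2}).\tag{14}$$

*Proof:* 1) *A bound on $x_n$.* The norm defined by $|x|_*^2=x'(dG)^{-1}x$ is equivalent to $|x|$, uniformly in $d$. Put $\langle x\rangle=(1+|x|_*^2)^{1/2}$. By concavity of the square root,

$$d\,(\langle x_{n+1}\rangle-\langle x_n\rangle)\le Y_n:=\frac{2x_n'v_n+z_n'Gz_n}{2\langle x_n\rangle}.$$

Property (P1) and Jensen's inequality over the eigenvalues of $G$ give $\mathbf E_ne^{c|Y_n|}\le C$. By (P2), there is a constant $D_0$ such that $\mathbf E_nY_n\le-c$ when $\langle x_n\rangle\ge D_0$. On that event, a second-order expansion gives $\mathbf E_ne^{\alpha Y_n}\le1-c$ for a small constant $\alpha>0$.

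Define $V(x)=e^{\alpha(\langle x\rangle-D_0)}$; neither $\alpha$ nor $D_0$ depends on $x_1$. Since $V\le1$ off that event, $\mathbf E_nV(x_{n+1})^d\le(1-c)V(x_n)^d+C$. Therefore

$$\mathbf EV(x_{j+1})^d\le(1-c)^jV(x_1)^d+C.\tag{15}$$

By Markov's inequality, there is a constant $D$ with $\mathbf P(|x_n|>D+t)\le Ce^{-cd(1+t)}$ for all $n$ and $t\ge0$.

2) *The vectors $u_n$ are diffuse.* We use Burkholder's inequality [4] in the form $\|\sum_kX_k\|_p^2\le C_p\sum_k\|X_k\|_p^2$, valid for real martingale differences and $p\ge2$. By (P1), the conditional $L^p$ norm of $a'\xi_k$ is at most $C_p|a|$. With $j=n-1-k$,

$$u_n=T^{n-1}u_1+\sum_{k<n}T^jG\xi_k.$$

Hence $\|a'u_n\|_p\le C_p|a|d^{-1/2}$, and summing over coordinates gives $\|u_n\|_p\le C_p$. Telescoping yields

$$|u_n|^2=|T^{n-1}u_1|^2+2\sum_{k<n}u_k'T^{2j+1}G\xi_k+\sum_{k<n}|T^jG\xi_k|^2 .$$

The first term is a sum of $d$ independent variables, each of $L^p$ norm at most $C_p/d$. The terms of the middle sum are martingale differences of norm at most $C_pd^{-1}(1-c/d)^{2j}$.

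In the last sum, replace $|T^jG\xi_k|^2$ by $|T^jGv_k|^2=|T^jGz_k|^2$. Each replacement costs at most $C_pd^{-2}(1-c/d)^{2j}$ in $L^p$, for a total of $C_p/d$. The new terms are independent, with norms at most $C_pd^{-1}(1-c/d)^{2j}$.

After this replacement, each of the three parts is within $C_pd^{-1/2}$ of its mean in $L^p$. The means add up to $\operatorname{tr}\Pi=\tau^2+O(1/d)$. Thus $u_n$ is diffuse.

3) *Comparison.* The noise cancels in $\Delta_n=x_n-u_n$:

$$\Delta_{n+1}=\Delta_n-G(h(x_n)-\kappa_0u_n).$$

Consequently,

$$|\Delta_{n+1}|_*^2\le|\Delta_n|_*^2-\frac2d\Delta_n'(h(x_n)-h(u_n))+\frac2d|\Delta_n||h(u_n)-\kappa_0u_n|+\frac C{d^2}(1+|u_n|)^2 .$$

Let $B_n=\{|x_n|>D\}\cup\{u_n\notin\mathcal S\}$. Use (P2) off $B_n$, monotonicity on $B_n$, and Young's inequality. This gives

$$|\Delta_{n+1}|_*^2\le(1-c/d)|\Delta_n|_*^2+(C/d)\eta_n^2,$$

where

$$\eta_n=|\Delta_n|1_{B_n}+|h(u_n)-\kappa_0u_n|+d^{-1/2}(1+|u_n|).$$

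By steps 1 and 2, all moments of $\Delta_n$ are bounded, and $\mathbf P(B_n)\le C_pd^{-p}$ for every $p$. With (P3), this gives $\|\eta_n\|_p\le C_pd^{-1/2}$. Taking $L^{p/2}$ norms in the recursion and iterating bounds $\|\Delta_n\|_p$ as in (14). The other term of (14) follows because $u_n$ is diffuse. □

For a window of width $m$, orthogonality of the $\xi_k$ and summation by parts give

$$\frac{d-1}m\le\mathbf E\Big|\sum_kw_k\xi_k\Big|^2\le\frac dm,\qquad\Big\|\sum_kw_kG^{-1}(x_{k+1}-x_k)\Big\|_2\le\frac{Cd}m.\tag{16}$$

The second bound also holds with $u_k$ in place of $x_k$.

### B. Mixing Under Conditions (A) and (B)

Take $G=\mu R/\operatorname{tr}R$ and $\kappa_0=\kappa(\tau)$. Since $\psi\le1$ and $\psi(M)\ge c$, (5) shows that $\tau,\kappa_0\in[c,C]$. Property (P1) is immediate.

Write $\hat x=x/|x|$. By (4), $h(x)=\psi(|x|)\hat x$. The derivative

$$\dot\psi(t)=\sqrt{2/\pi}\;\mathbf E\big[\nu_1^2t^{-3}e^{-\nu_1^2/(2t^2)}\big]$$

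is at most $1/t$, and by (B) it is at least $c$ on $[\tau/4,3\tau]$. The Jacobian of $h$ has eigenvalues $\dot\psi(|x|)$ and $\kappa(|x|)$, so it is at least $cI$ when $\tau/4\le|x|\le3\tau$.

The segment from $u\in\mathcal S$ to a point with $|x|\le D$ stays in this region for at least the initial fraction $\tau/(4D+8\tau)$ of its length. Monotonicity on the remainder proves the second part of (P2). The first part follows from $x'h(x)\ge\psi(\tau)(|x|-\tau)$.

Put $q(x)=\kappa_0x-h(x)$. The bounds on $\psi$ and $\dot\psi$, together with $\psi(\tau)=\kappa_0\tau$, give

$$q(x)=(\kappa_0|x|-\psi(|x|))\hat x,\qquad|q(x)|\le C\big||x|-\tau\big|.\tag{17}$$

This proves (P3), so Lemma A.1 applies.

Let $\mathcal P$ be the transition kernel of $x_n$ on $\mathbb R^d\setminus\{0\}$.

*Lemma B.1:* There is an integer $L\le Cd\log d$ such that, whenever $|g|\le V$,

$$|\mathcal P^jg(x)-\mathcal P^jg(\tilde x)|\le Ce^{-cj/L}(V(x)+V(\tilde x)).\tag{18}$$

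Moreover, the right side of (14) is at most $C_pd^{-1/2}$ for $n\geq L$.

*Proof:* Let $v(x)$ have the density in Lemma 2.1.

1) For $x,\tilde x\in\mathcal S$, we construct a coupling with

$$\|v(x)-v(\tilde x)\|_2\le C|x-\tilde x|.\tag{19}$$

Let $O$ be the plane rotation taking the direction of $x$ to that of $\tilde x$. Then $Ov(x)$ has the law of $v(Ox)$. By (4),

$$\mathbf E|(O-I)v(x)|^2=2|O\hat x-\hat x|^2\le C|x-\tilde x|^2.$$

It remains to treat two vectors with the same direction. The orthogonal component of $v(x)$ is standard Gaussian and independent of $\hat x'v(x)$, so it can be shared. Given $|\nu_1|=t|x|$, the variable $\hat x'v(x)$ has density $\phi(y)(1_{y<t}+1_{y<-t})$. Its quantile function is

$$\Theta_t(p)=\begin{cases}\Phi^{-1}(p/2),&p\le2\Phi(-t),\\ \Phi^{-1}(p-\Phi(-t)),&p>2\Phi(-t).\end{cases}$$

This is continuous in $t$. Its $t$-derivative is 0 in the first case and $\phi(t)/\phi(\Theta_t)\le1$ in the second. Hence

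$$\int_0^1(\partial_t\Theta_t)^2\,dp\le\int_0^1\partial_t\Theta_t\,dp=2t\phi(t)\le t^{-2}.$$

Using the same $|\nu_1|$ and the same quantile therefore gives $L^2$ distance at most $|\log(|x|/|\tilde x|)|$. This proves (19).

2) For $x,\tilde x\in\mathcal S$, the total variation distance satisfies

$$\mathrm{TV}(\mathcal P(x,\cdot),\mathcal P(\tilde x,\cdot))\le C(d|x-\tilde x|)^{1/2}.\tag{20}$$

To see this, put $\eta=d|x-\tilde x|$; we may assume $\eta\le1$. We must compare $v(x)$ with $v(\tilde x)+a$, where $a=G^{-1}(\tilde x-x)$ and $|a|\le C\eta$. Since $H$ is a mixture of indicators of half-lines, the $L^1$ distance between the two densities is at most

$$2\int|\phi(v)-\phi(v-a)|\,dv+2\sup_t\mathbf P\big(1_{x'z_1<t}\ne1_{\tilde x'(z_1-a)<t}\big).$$

The integral is at most $|a|$. The indicators can differ only if $|x'z_1-t|\le\sqrt\eta$ or $|(x-\tilde x)'z_1+\tilde x'a|\ge\sqrt\eta$. Each event has probability at most $C\sqrt\eta$, by the bounded density of $x'z_1$ and Markov's inequality, respectively. This proves (20).

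3) Start two chains from points of the bounded set $\{V\le16\}$. Use the coupling (19) when both are in $\mathcal S$, and independent steps otherwise. When both are in $\mathcal S$, (P2) and (19) give

$$\mathbf E_n|x_{n+1}-\tilde x_{n+1}|_*^2\le(1-c/d+C/d^2)|x_n-\tilde x_n|_*^2 .$$

Let $L_1=\lceil C_1d\log d\rceil$ with $C_1$ a large constant. Let $F$ be the event that both chains lie in $\mathcal S$ at all times from $L_1$ to $2L_1$. By (14) with $p=4$, $\mathbf P(F^c)\le CL_1d^{-2}$. Iterating the last display up to the first exit from $\mathcal S$ gives

$$\mathbf E[|x_{2L_1}-\tilde x_{2L_1}|^2;F]\le Cd^{-4}.$$

Put $L=2L_1$. By (20), the two $L$-step laws are at total variation distance at most $CL_1d^{-2}+Cd^{-1/2}\le1/2$. Taking $C_1$ large also gives the last assertion of the lemma.

4) We finish with the weighted-distance argument of Hairer and Mattingly [9]. By (15) and Jensen's inequality, $\mathcal P^jV\le e^{-cj/d}V+2$. In particular, $\mathcal P^LV\le V/4+2$.

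Put $\Sigma=V(x)+V(\tilde x)$ and $\varrho(x,\tilde x)=(16+\Sigma)1_{x\ne\tilde x}$. Couple the $L$-step laws maximally. The expected new value of $\varrho$ is at most $12+\Sigma/4$ if $\Sigma\le16$, and at most $20+\Sigma/4$ otherwise. In both cases it is at most $\frac34(16+\Sigma)$. Fewer than $L$ steps increase the expectation of $\varrho$ by at most a factor of 2. Since $|g(x)-g(\tilde x)|\le\varrho(x,\tilde x)$ and $V\geq c$, (18) follows. □

### C. Proof of Theorem 2.2

The vectors $v(-x)$ and $-v(x)$ have the same law, so $\mathcal P$ preserves odd functions. Apply (18) with $\tilde x=-x$ to a constant multiple of $a'q$, for each unit vector $a$. Since $|q|\le CV$, we obtain

$$|\mathcal P^jq|\le Ce^{-cj/L}V.$$

The same bound holds for the identity map. Also, (15) gives $\sup_k\mathbf EV(x_k)^4\le C$. Rewrite (3) as

$$\kappa_0x_k=\xi_k-G^{-1}(x_{k+1}-x_k)+q(x_k).\tag{21}$$

i) By (14) and (17),

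$$\Big\|\sum_{k<L}w_kq(x_k)\Big\|_2\le\frac Cm(d+Ld^{-1/2})\le\frac{Cd}m .$$

For $k\ge L$ and $j\ge0$, the Cauchy–Schwarz inequality and the mixing bound give

$$|\mathbf Eq(x_k)'q(x_{k+j})|\le C\min(d^{-1},e^{-cj/L}).$$

The sum over $j$ is at most $CLd^{-1}\log d\le C\log^2d$. Using $2w_kw_l\le w_k^2+w_l^2$, we get

$$\Big\|\sum_{k\ge L}w_kq(x_k)\Big\|_2\le\frac{C\log d}{\sqrt m}.$$

Together with (16) and (21), these estimates yield

$$\Big|\kappa_0\sqrt{m/d}\,\|\bar x_n\|_2-1\Big|\le C\big(\sqrt{d/m}+d^{-1/2}\log d\big).$$

For $m\ge d$, this implies (6).

ii) Fix $d$. By (18) and the drift bound, the chain has a unique invariant law, under which $V^4$ is integrable. It converges to this law in total variation from every starting point.

The function $g=\sum_{j\ge0}\mathcal P^j\mathrm{id}$ satisfies $|g|\le CLV$ and $g-\mathcal Pg=\mathrm{id}$. Therefore

$$\sum_{k\le n}x_k=\sum_{k\le n}[g(x_{k+1})-\mathcal Pg(x_k)]+g(x_1)-g(x_{n+1}).$$

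Under the invariant law, the bracketed terms are stationary, ergodic, square-integrable martingale differences. Such sequences satisfy the central limit theorem [3]. Convergence in total variation transfers the limit to our initial condition. Burkholder's inequality bounds $\|\sqrt n\bar x_n\|_4$ uniformly in $n$, so

$$R^{1/2}S_\mu R^{1/2}=\lim_nn\,\mathbf E\bar x_n\bar x_n'.$$

Let $|a|=1$ and $k\ge L$. We have $|a'\hat x_k|\le(2/\tau)|a'x_k|+1_{x_k\notin\mathcal S}$, so Lemma A.1 gives $\|a'\hat x_k\|_4\le Cd^{-1/2}$. By (14) and (17), it follows that

$$\mathbf E(a'\xi_k)^2=1-O(1/d),\qquad\|a'q(x_k)\|_2\le C/d.$$

The lagged products of $a'q(x_k)$ therefore have expectations bounded by $C\min(d^{-2},e^{-cj/L})$. These bounds sum to at most $Cd^{-1}\log^2d$. Project (21) on $a$, sum over $k\le n$, divide by $\sqrt n$, and let $n\to\infty$. This gives

$$\big|\kappa_0(a'R^{1/2}S_\mu R^{1/2}a)^{1/2}-1\big|\le Cd^{-1/2}\log d,$$

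uniformly in $a$, which proves (7). □

### D. Proof of Theorem 3.1

We use a two-point reflection inequality, a device familiar from polarization [2]. Work in the eigenbasis of $R$ and fix $i$. Put $G_k=a_kR$ and $g_k=a_k\lambda_i\le s$. Let $y^\circ$ denote $y$ with its $i$th coordinate negated. By Lemma 2.1, the transition density at time $k$ is

$$p_k(x,y)=\frac2{\det G_k}\,\phi\big(G_k^{-1}(y-x)\big)\,H\big(x'G_k^{-1}(y-x)\big).$$

Suppose that $x_iy_i\ge0$, and put $u=2x_iy_i/g_k$. Replacing $y$ by $y^\circ$ multiplies the Gaussian factor by $e^{-u/g_k}$. It lowers the argument of $H$ by $u$, which by (C) multiplies that factor by at most $e^{u/s}$. Hence

$$p_k(x,y^\circ)\le p_k(x,y).$$

Also, $p_k(x^\circ,y^\circ)=p_k(x,y)$.

Consider functions $F$ of at most linear growth with $F(x^\circ)=-F(x)$ and $x_iF(x)\ge0$. Each transition operator preserves this class, because

$$\int p_k(x,y)F(y)\,dy=\int_{y_i>0}[p_k(x,y)-p_k(x,y^\circ)]F(y)\,dy.$$

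The class contains $F(x)=(\bar\kappa-\kappa(|x|))x_i$. Therefore $\mathbf E[x_{j,i}F(x_k)]\ge0$ for $j\le k$. With $\Lambda(k,j)=\mathbf Ex_{k,i}x_{j,i}$, (4) now gives

$$\Lambda(k+1,j)\ge(1-g_k\bar\kappa)\Lambda(k,j)\quad(j\le k),$$

$$\Lambda(k+1,k+1)\ge(1-2g_k\bar\kappa)\Lambda(k,k)+g_k^2 .$$

Put $\alpha_k=(1-2g_k\bar\kappa)^{1/2}\le1-g_k\bar\kappa$. Define a scalar process by $X_1=x_{1,i}$ and $X_{k+1}=\alpha_kX_k+g_kZ_k$, where the $Z_k$ are independent standard normal variables. Induction gives $\Lambda(k,j)\ge\mathbf EX_kX_j\ge0$. Since the weights are nonnegative,

$$\mathbf E\bar x_{n,i}^2\ge\mathbf E\Big(\sum_kw_kX_k\Big)^2=\beta_1^2x_{1,i}^2+\sum_{k<n}g_k^2\beta_{k+1}^2,$$

where $\beta_{n+1}=0$ and $\beta_k=w_k+\alpha_k\beta_{k+1}$.

Let $\kappa_1=\bar\kappa(1-2\delta\bar\kappa)^{-1/2}$. Then $1-\alpha_k=2g_k\bar\kappa/(1+\alpha_k)\le g_k\kappa_1$, and so

$$1=\sum_kw_k=\beta_1+\sum_{k<n}(1-\alpha_k)\beta_{k+1}\le\beta_1+\kappa_1\sum_{k<n}g_k\beta_{k+1}.$$

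The Cauchy–Schwarz inequality gives $1\le(x_{1,i}^{-2}+n\kappa_1^2)\,\mathbf E\bar x_{n,i}^2$, which is (9). □

### E. Proof of Theorem 4.1

Write $\mathbf r=Ab_1\mathbf s_1+B\zeta$, where $B=[A_2\mathbf s_2,\dots,A_K\mathbf s_K,\Sigma_0^{1/2}]$. The entries of $\zeta$ are independent. They are random signs on an index set $\mathcal B$ and standard normal elsewhere.

Put $J=R^{-1/2}U'B$ and $\beta_*=B'\mathbf c_*$. Then $z=J\zeta$ and $JJ'=I$, which proves (P1). Also $J\beta_*=0$, because $Q\mathbf c_*$ is parallel to $\mathbf s_1$. The detector $\mathbf c$ corresponding to $x$ satisfies

$$\mathbf c'\mathbf r=Ab_1+\beta'\zeta,\qquad\beta=\beta_*-J'x,\qquad\mathbf c'Q\mathbf c=|\beta|^2=\sigma_*^2+|x|^2 .$$

In particular, $|x_1|^2\le M$ and

$$1/\mathrm{SIR}(\mathbf c)=1/\Gamma+|x|^2/A^2.\tag{22}$$

Let $\kappa$ be the function (2) for the noise $Ab_1+\sigma_*Z$, namely

$$\kappa(t)=\sqrt{\frac{2}{\pi(\sigma_*^2+t^2)}}\,\exp\Big(-\frac{A^2}{2(\sigma_*^2+t^2)}\Big).$$

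With $\gamma=A^2/(\sigma_*^2+\tau^2)$, (5) becomes (12). The number $\kappa_0=\kappa(\tau)$ satisfies $(A\kappa_0)^{-2}=\pi e^\gamma/(2\gamma)$. As in Part B, $\tau,\kappa_0\in[c,C]$, and we take $G=\mu R/\operatorname{tr}R$.

For fixed $x$, decompose $\mathbf c'\mathbf r=Y+\omega Z$, where

$$Y=Ab_1+S,\qquad S=\sum_{j\in\mathcal B}\beta_j\zeta_j,\qquad\omega^2=\mathbf c'\Sigma_0\mathbf c\ge1/M.$$

1) *Verification of (P2).* The function $\ell(x)=\mathbf E|\mathbf c'\mathbf r|$ is smooth and convex, with gradient $h$. Every linear form $W$ in $(b_1,\zeta)$ satisfies $\mathbf EW^4\le3(\mathbf EW^2)^2$, and hence $\mathbf E|W|\ge\|W\|_2/\sqrt3$. Thus

$$x'h(x)\ge\ell(x)-\ell(0)\ge|x|/\sqrt3-C.$$

Now let $|x|\le D$ and $|a|=1$, and allow the constants in this step to depend on $D$. Write $a'z=X+\alpha Z$, with $(X,Y)$ independent of $Z$. Differentiating $\ell(x+ta)=\mathbf E|Y-tX+(\omega-t\alpha)Z|$ twice gives

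$$a'\nabla^2\ell(x)a=\frac2\omega\mathbf E[W^2\phi(Y/\omega)],\qquad W=X-\alpha Y/\omega .$$

Here $\omega\le C$ and $\|Y\|_2\le C$. The coefficient of $b_1$ in $W$ is $-\alpha A/\omega$, so $|\alpha|\le C\|W\|_2$. Therefore

$$1=\|a'z\|_2\le\|W\|_2+C|\alpha|\le C\|W\|_2.$$

The Cauchy–Schwarz and Chebyshev inequalities give $\mathbf E[W^2;|Y|>4\|Y\|_2]\le(\sqrt3/4)\mathbf EW^2$. On the complementary event, $\phi(Y/\omega)\ge c$. Hence $\nabla^2\ell\ge c_DI$ on the ball of radius $D$, and (P2) follows.

2) *Verification of (P3).* Let $\Psi(t)=\mathbf E\operatorname{sgn}(t+Ab_1+\omega Z)$. Its first five derivatives are bounded by $C$. Put $\kappa_x=\mathbf E\dot\Psi(S)$.

For a Gaussian coordinate, integration by parts gives $\mathbf E[\zeta_j\operatorname{sgn}(\mathbf c'\mathbf r)]=\kappa_x\beta_j$. For $j\in\mathcal B$, the trapezoidal rule gives

$$\mathbf E[\zeta_j\operatorname{sgn}(\mathbf c'\mathbf r)]=\frac12\mathbf E\int_{-\beta_j}^{\beta_j}\dot\Psi(S-\beta_j\zeta_j+t)\,dt=\kappa_x\beta_j+O(|\beta_j|^3).$$

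Put $\chi(x)^2=\sum_{j\in\mathcal B}\beta_j^4$. Replace the signs in $S$ by standard normal variables one at a time, as in Lindeberg's method. The first three moments agree, so $|\kappa_x-\kappa(|x|)|\le C\chi^2$.

Now use $J\beta=-x$, $\chi\le|\beta|^2$, and $\sum_{j\in\mathcal B}\beta_j^6\le|\beta|^2\chi^2$. They give

$$|h(x)-\kappa(|x|)x|\le C(1+|x|)^3\chi(x).$$

The columns $J_j$ of $J$ satisfy $|J_j|\le1$ and $\sum_j|J_j|^2=d$. For diffuse $u$, condition (D) therefore gives

$$\|\chi(u)^2\|_p\le\frac{8M}N+8\sum_j\|J_j'u\|_{4p}^4\le\frac{C_p}d .$$

As in (17), $|\kappa(|x|)x-\kappa_0x|\le C||x|-\tau|$. Hölder's inequality now proves (P3).

3) *Conclusion.* The first assertion follows from (14) and (22). For the second, write

$$\kappa_0x_k=\xi_k-G^{-1}(u_{k+1}-u_k)+\kappa_0(x_k-u_k).$$

By (14), $\|\sum_kw_k(x_k-u_k)\|_2\le C(d/m+d^{-1/2})$. With (16), this gives

$$\Big|\kappa_0\sqrt{m/d}\,\|\bar x_n\|_2-1\Big|\le C\big(\sqrt{d/m}+\sqrt m/d\big).$$

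For $d\le m\le d^2$, squaring and using (22) proves (13). □

### F. Proof of Theorem 4.3

Independently replace each $\nu_k$, with probability $\eta=n^{-5}$, by a variable $W$ with density $f_W(t)=\frac12e^{-|t|}$. The new noise has density $\tilde f=(1-\eta)f+\eta f_W$ and tail $\tilde H=(1-\eta)H+\eta H_W$. Its function (2) is bounded by $\bar\kappa+\eta=\tilde\kappa$.

The Gaussian mixture satisfies $f(t)\le C(1+\max(t,0))H(t)$, and $f_W\le H_W$. For $t\ge C\sqrt{\log n}$, we also have $f(t)\le\eta f_W(t)$. Hence $\tilde f\le C\sqrt{\log n}\,\tilde H$ everywhere. This is condition (C) with $s=c/\sqrt{\log n}$. Decreasing $c$ ensures $2\delta\tilde\kappa<1$ and $\delta\le1$, so Theorem 3.1 applies to the modified run.

The two runs agree up to time $n$ unless a replacement occurs. That event has probability at most $n^{-4}$ and is independent of the regressors. The $i$th coordinates of the two averages always differ by at most $2\delta\sum_{k<n}|z_{k,i}|$. Their $L^2$ distance is therefore at most $2\delta n\cdot n^{-2}\le2/n$, and the theorem follows. □
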